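# A SHARP THRESHOLD FOR THE BLOCK ORDER OF WEIGHTED SUMS OF THE FIRST $k\le n/2$ EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of the $k$ largest eigenvalues of a symmetric matrix of order $n$, with weights $m_1\ge\dots\ge m_k>0$, is the value of a semidefinite problem over $k$ matrix cubes of order $n$. We ask how many blocks an exact formulation needs when their order is lowered to $d$. For $k<n$ we prove an explicit lower bound. For $k\le n/2$ we show that blocks of order $d+7$ attain it, up to a factor polynomial in $n$ and in the logarithm of the bound. Consequently, for $k\le n/2$, the least order compatible with polynomially many blocks is $n-\rho+O(\sqrt{\rho\ln n}+\ln n)$, where $\rho=(\sum\sqrt{m_i})^2/\sum m_i$. For linearly decreasing weights, the transition from polynomial to exponential size occurs at $d=n-8k/9$.

**Keywords.** Semidefinite optimization, matrix cube, sums of eigenvalues, extended formulations, lower bounds.

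## 1. Introduction

Sums of eigenvalues have a classical semidefinite description, see Donath and Hoffman [5] and Alizadeh [1]. If $m_1\ge\dots\ge m_k>m_{k+1}=0$, then

$$\sum_{i=1}^k m_i\lambda_i(A)=\max\Big\{\sum_{i=1}^k(m_i-m_{i+1})\,A\bullet X_i:\ \mathrm{Tr}X_i=i,\ 0\preceq X_i\preceq I\Big\}.\tag{1.1}$$

Papa Quiroz and Oliveira [14] proposed the barrier

$$B(X)=\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))]$$

for problems on the matrix cube $0\preceq X\preceq I$. They motivated it by (1.1) and its special cases (Examples 1–3 of [14]). The barrier splits over diagonal blocks, so on (1.1) it involves matrix logarithms of order $n$.

Here we study how far that formulation can be improved with respect to the order of its blocks. Let $N_d(m)$ be the least number of blocks of order at most $d$ in an exact semidefinite formulation of (1.1), as defined in Section 2. Put

$$R_\kappa(m)=\frac12\sup_{v_1,\dots,v_k>0}\Big\{\kappa\ln\Big(1+\frac{\sum m_i}{\sum m_i/v_i}\Big)-\sum_{i=1}^k\ln(1+v_i)\Big\}.$$

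Our main result is that, for $k\le n/2$ and $d\le n$,

$$\frac1d\,e^{R_{n-d-1}(m)}\ \le\ N_d(m)\ \le\ n^{C}\big(1+R_{n-d+6}(m)\big)\,e^{R_{n-d+6}(m)},\tag{1.2}$$

where $C$ is an absolute constant. The lower bound holds for every $k<n$ and assumes no structure or symmetry of the formulation. The upper bound is an existence result based on random subspaces. The exponent $R_\kappa(m)$ vanishes exactly when $\kappa\le\rho=(\sum\sqrt{m_i})^2/\sum m_i$, and this locates the threshold.

The closest earlier results concern either the existence of a formulation or blocks of order $o(n)$. Fawzi [7], for order three, and Averkov [3], in general, showed that a semidefinite cone cannot be represented with smaller blocks. For (1.1) this gives $d\ge n-k+1$, with no information on the number of blocks. Song and Parrilo [18] bounded from below the number of blocks in approximations of the semidefinite cone. For general formulations their bound is $\exp(\Omega(\min\{\sqrt n,n/d\}))$, which is a constant in the range $d>n/2$ relevant here. They also obtained exponential bounds for approximations defined by families of subspaces. Formulations of spectral polyhedra with blocks of order $n$ are given by Sanyal and Saunderson [15], and tight bounds on the total order for the Euclidean ball by Li and Shu [11]. We know of no earlier determination of the trade-off (1.2), or of its threshold.

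The text is organized in the following way. Sections 1.1 and 1.2 contain the notation and the results that we quote. Section 2 states the problem and the properties of the exponent, and Section 3 gives examples. The lower bound is proved in Section 4 and the upper bound in Section 5.

### 1.1. Preliminaries and notation

We write $\mathcal S^p$ for the real symmetric matrices of order $p$, and $X\bullet Y=\mathrm{Tr}(XY)$. For $\delta\in\mathbb R^p$, the set of matrices in $\mathcal S^p$ with eigenvalues $\delta_1,\dots,\delta_p$ is $\mathcal O(\delta)$. If $U$ is a subspace, $Z|_U$ is the restriction of the quadratic form $Z$ to $U$, and $\mathcal S_+(U)$ is the cone of positive semidefinite matrices with range in $U$.

Random subspaces are uniformly distributed. Gaussian vectors and matrices have independent standard entries. The area of the unit sphere of $\mathbb R^j$ is $\omega_j=2\pi^{j/2}/\Gamma(j/2)$. The letter $C$ denotes absolute constants, not always the same.

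We use two classical facts on majorization. A vector is majorized by $\delta$ if and only if it is a convex combination of permutations of $\delta$. The diagonal of any matrix in $\mathcal O(\delta)$ is such a vector.

### 1.2. Basic tools from probability and semialgebraic geometry

**Lemma 1.1** (Gordon's comparison). *Let $T$ be a nonempty compact subset of the unit sphere of $\mathbb R^p$. Let $G\in\mathbb R^{c\times p}$, $g\in\mathbb R^p$, $g'\in\mathbb R^c$ and $g_0\in\mathbb R$ be independent and Gaussian. Then, for all real $t$,*

$$\mathbb P\Big(\min_{u\in T}|Gu|+g_0\ge t\Big)\ge\mathbb P\Big(|g'|+\min_{u\in T}g^Tu\ge t\Big).$$

*Proof.* See [8], Lemma 3.1. □

**Lemma 1.2** (Rice's formula). *Let $F=F_0+\sum_i\xi_iF_i$ be a finite sum, where $\xi$ is Gaussian and the $F_i$ are smooth maps from an $r$-dimensional Riemannian manifold to $\mathbb R^r$. If $F(x)$ is nondegenerate for each $x$, with density $\varphi_x$, then*

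$$\mathbb E\,\#F^{-1}(0)=\int\mathbb E\big[\,|\det DF(x)|\ \big|\ F(x)=0\big]\,\varphi_x(0)\,dx.$$

*Proof.* Apply [4], Theorem 6.2 and Proposition 6.5, in local charts. □

**Lemma 1.3.** *(i) If $L\ge r\ge2$, then $L$ polynomials of degree at most $a$ in $r$ real variables have at most $(50aL/r)^r$ sign patterns.*

*(ii) Consider a semialgebraic family of sets of VC dimension at most $V\ge2$, a Borel probability measure, and $0<\epsilon\le1$. There are at most $CV\epsilon^{-1}\ln(2/\epsilon)$ points such that every set of the family with measure at least $\epsilon$ contains one of them.*

*(iii) A semialgebraic set-valued map on $\mathbb R^n$ with nonempty values has a selection that is $C^1$ on a dense open set.*

*Proof.* See [13], Theorems 6.2.1 and 10.2.4, and [6], Chapters 6 and 7. □

## 2. Definition of the problem and of the exponent

Throughout, $1\le k<n$ and $m_1\ge\dots\ge m_k>0=m_{k+1}=\dots=m_n$. The function (1.1) is the support function of

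$$\mathcal K(m)=\mathrm{conv}\,\mathcal O(m)=\{X\in\mathcal S^n:\ \lambda(X)\text{ is majorized by }m\}.$$

**Definition 2.1.** A *$(d,N)$-formulation* is an identity

$$\mathcal K(m)=\{\pi(Y):\ Y=(Y_1,\dots,Y_N),\ \mathcal AY=b,\ Y_\alpha\succeq0\},\tag{2.1}$$

where $\pi$ is affine, $\mathcal A$ is linear, and each $Y_\alpha$ is real symmetric of order at most $d$. The least possible $N$ is $N_d(m)$, with $N_d(m)=\infty$ if there is none.

Thus (1.1) is an $(n,2k)$-formulation. More generally, a description by $N$ matrix cubes of order at most $d$ is a $(d,2N)$-formulation.

For a nonzero vector $\delta\ge0$ in $\mathbb R^p$, let $w_i=\delta_i/\sum_l\delta_l$ and define

$$H_\delta(v)=\Big(\sum_i\frac{w_i}{v_i}\Big)^{-1},\qquad \rho(\delta)=\Big(\sum_i\sqrt{w_i}\Big)^2,$$

$$R_\kappa(\delta)=\frac12\sup_{v>0}\Big\{\kappa\ln(1+H_\delta(v))-\sum_i\ln(1+v_i)\Big\}.\tag{2.2}$$

This quantity is nonnegative and nondecreasing in $\kappa\in\mathbb R$. Zero entries of $\delta$ may be deleted, since the corresponding $v_i$ may tend to zero.

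**Lemma 2.1.** *Let $\rho=\rho(m)$.*

i. *If $\kappa\le\rho$, then $R_\kappa(m)=0$.*

ii. *If $\kappa>\rho$, then $R_\kappa(m)\ge\frac12(\sqrt\kappa-\sqrt\rho)^2$.*

iii. *$R_k(m)=-\frac12\sum_{i\le k}\ln(kw_i)$, and $R_\kappa(m)=\infty$ for $\kappa>k$.*

iv. *If $0\le\kappa\le k$ and $a\ge0$, then $R_\kappa(m)\le R_{\kappa-a}(m)+\frac a2\ln(1+k^2m_1/m_k)+\frac12$.*

*Proof.* We take $v\in\mathbb R^k$, write $H=H_m(v)$, and denote the expression in braces in (2.2) by $\Phi(v)$.

i. For $\tau>0$, the Cauchy–Schwarz inequality gives $\rho\le(\tau+1/H)\sum_i(\tau+1/v_i)^{-1}$. Hence

$$\frac{d}{d\tau}\Phi(\tau v)=\frac{\kappa}{\tau+1/H}-\sum_i\frac1{\tau+1/v_i}\le0,$$

and $\Phi(v)\le0$.

ii. Take $v_i=\theta\sqrt{\rho w_i}$ with $\theta=\kappa/\rho-1$. Then $H=\theta$ and $\sum v_i=\theta\rho$, so $\Phi(v)\ge\kappa\ln(\kappa/\rho)-\kappa+\rho$. Now use $\ln(\kappa/\rho)\ge2(1-\sqrt{\rho/\kappa})$.

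iii. The harmonic mean is superadditive. Together with the arithmetic-geometric mean inequality, this gives

$$(1+H)^k\le H_m(1+v_1,\dots,1+v_k)^k\le\prod_i\frac{1+v_i}{kw_i}.$$

The choice $v=\tau w$, $\tau\to\infty$, shows that this bound is sharp. It also shows that $\Phi$ is unbounded when $\kappa>k$.

iv. Let $H_0=k/w_k\le k^2m_1/m_k$. Suppose that $H>H_0$, and put $\tau=H_0/H$. From $v_i\ge w_iH$ we get $\tau v_i\ge k$, so $1+\tau v_i\le(1+1/k)\tau(1+v_i)$. Also $1+\tau H\ge\tau(1+H)$. As $\kappa\le k$, it follows that $\Phi(v)\le\Phi(\tau v)+1$. Thus the restriction $H\le H_0$ lowers $\sup\Phi$ by at most 1. Under this restriction, replacing $\kappa$ by $\kappa-a$ lowers $\Phi$ by at most $a\ln(1+H_0)$. □

**Lemma 2.2.** *Let $k\le n/2$, $t\ge0$, and $\delta_i=|m_i-t|$ for $i=1,\dots,n$. Then $R_\kappa(\delta)\le R_\kappa(m)$ for all $\kappa\ge0$.*

*Proof.* Put $a_i=\max\{t-m_i,0\}$. We have $\delta_i\le m_i+a_i=\max\{m_i,t\}$, and the right side is nonincreasing in $i$. Since $\delta_i=t$ for the $n-k\ge k$ indices $i>k$, we also have $\sum_i\delta_i\ge\sum_{i\le k}(m_i+a_i)$.

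Fix $l\le k$ and let $\theta=\sum_{i\le l}m_i/\sum_im_i\ge l/k$. As $a_i$ is nondecreasing, the sum of the $l$ largest entries of $\delta$ is at most

$$\sum_{i\le l}(m_i+a_i)\le\theta\sum_{i\le k}(m_i+a_i)\le\theta\sum_i\delta_i.$$

So $\delta/\sum\delta_i$ is majorized by $m/\sum m_i$. Therefore $1/H_\delta(v)$ is a convex combination of the numbers $1/H_m(v')$, where $v'$ runs over the permutations of $v$. For one of them $H_\delta(v)\le H_m(v')$, which proves the claim. □

## 3. Examples

We illustrate Corollaries 5.1 and 5.2 below. In all the examples $6\le k\le n/2$.

**Example 1. The sum of the first $k$ eigenvalues.** Here $\rho=k$. Polynomially many blocks of order $n-k+6$ suffice, while by [3] no number of blocks of order $n-k$ does.

**Example 2. Linearly decreasing weights.** For $m_i=k+1-i$ we have $\rho=8k/9+O(1)$. Fix $\epsilon>0$ and let $k$ be large. Then

$$N_d(m)\le n^C\quad\text{if } d\ge n-(\tfrac89-\epsilon)k,\qquad N_d(m)\ge\tfrac1n e^{\Omega_\epsilon(k)}\quad\text{if } d\le n-(\tfrac89+\epsilon)k.$$

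Formulations still exist well beyond this threshold. By Lemma 2.1, parts iii and iv, and Stirling's formula,

$$\ln N_{n-k+6}(m)=\frac k2\ln\frac e2+O(\ln n).$$

**Example 3. Harmonic weights.** Let $m_i=1/i$ and $k=\lfloor n/2\rfloor$. Then $\rho\sim2n/\ln n$. There are formulations with blocks of order $n/2+O(1)$, but the least order attainable with polynomially many blocks is $n-(2+o(1))n/\ln n$.

## 4. The lower bound

We say that subspaces $U_1,\dots,U_M$ of $\mathbb R^p$ *cover* $\delta$ if

$$\mathcal O(\delta)\subset\mathcal S_+(U_1)+\dots+\mathcal S_+(U_M).$$

We first show that every formulation produces such a family. Then we bound the size of the family from below.

### 4.1. From formulations to subspaces

The next proof starts from the factorization of Gouveia, Parrilo and Thomas [9]. The idea of examining semialgebraic certificates near a generic point comes from Scheiderer [16].

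**Proposition 4.1.** *If there is a $(d,N)$-formulation, then $(m_1,\dots,m_{n-1})$ is covered by at most $dN$ subspaces of $\mathbb R^{n-1}$, each of dimension at most $d-1$.*

*Proof.* Restrict each block in (2.1) to its range at a relative interior point of the feasible set. The system is then strictly feasible.

For each $x\in\mathbb R^n$, the minimum of $x^TXx$ over $\mathcal K(m)$ is zero. By semidefinite duality there are matrices $S_\alpha(x)\succeq0$ such that

$$x^T\pi(Y)x=\sum_\alpha S_\alpha(x)\bullet Y_\alpha\qquad\text{whenever }\mathcal AY=b.\tag{4.1}$$

These conditions are semialgebraic. By Lemma 1.3(iii), we may assume that all $S_\alpha$ are $C^1$ on an open ball that does not contain $0$. Choose $x_0$ in this ball maximizing the sum of their ranks. Each rank is then constant near $x_0$.

If $S=S_\alpha(x)$ and $J$ indexes a maximal nonsingular principal submatrix of $S_\alpha(x_0)$, then $S=S_{\cdot J}S_{JJ}^{-1}S_{J\cdot}$ near $x_0$. Taking the columns of $S_{\cdot J}S_{JJ}^{-1/2}$, we obtain

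$$S_\alpha(x)=\sum_a q_{\alpha a}(x)q_{\alpha a}(x)^T,$$

with at most $d$ terms, where each $q_{\alpha a}$ is $C^1$ and $q_{\alpha a}(x_0)\ne0$. Identify $x_0^\perp$ with $\mathbb R^{n-1}$, and let $L_{\alpha a}$ be the derivative of $q_{\alpha a}$ at $x_0$, restricted to $x_0^\perp$. Define

$$U_{\alpha a}=L_{\alpha a}^T\big(q_{\alpha a}(x_0)^\perp\big).$$

There are at most $dN$ such subspaces, and their dimensions are at most $d-1$.

Let $D\in\mathcal O(m_1,\dots,m_{n-1})$. Extend it to $X\in\mathcal O(m)$ by setting $Xx_0=0$, and write $X=\pi(Y)$ with $Y$ feasible. At $x=x_0$, equation (4.1) gives $Y_\alpha q_{\alpha a}(x_0)=0$ for all $\alpha,a$. Now put $x=x_0+\epsilon u$ in (4.1), with $u\perp x_0$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$, we get

$$u^TDu=\sum_{\alpha,a}(L_{\alpha a}u)^TY_\alpha(L_{\alpha a}u).$$

Hence $D=\sum L_{\alpha a}^TY_\alpha L_{\alpha a}$, and each term belongs to $\mathcal S_+(U_{\alpha a})$. □

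### 4.2. Random subspaces and quadratic cones

We apply Gordon's comparison to exponential moments, a device due to Stojnic [19].

**Lemma 4.1.** *Let $v_1,\dots,v_p,H>0$ and $T=\{u\in\mathbb R^p:|u|=1,\ \sum u_i^2/v_i\le1/H\}$. If $U$ is a random subspace of codimension $c\ge2$, then*

$$\mathbb P(U\cap T\neq\emptyset)\le(1+H)^{-(c-1)/2}\prod_i(1+v_i)^{1/2}.$$

*Proof.* We may assume $T\ne\emptyset$ and take $U=\ker G$. On the event in question, $\min_T|Gu|=0$. So, for $\lambda>0$, Lemma 1.1 gives

$$e^{\lambda^2/2}\,\mathbb P(U\cap T\ne\emptyset)\le\mathbb Ee^{-\lambda|g'|}\ \mathbb E\max_{u\in T}e^{-\lambda g^Tu}.$$

For $u\in T$ we have

$$-\lambda g^Tu\le\frac12\sum_i\frac{v_ig_i^2}{1+v_i}+\frac{\lambda^2}2\sum_i\Big(1+\frac1{v_i}\Big)u_i^2\le\frac12\sum_i\frac{v_ig_i^2}{1+v_i}+\frac{\lambda^2}2\Big(1+\frac1H\Big).$$

Therefore

$$\mathbb P(U\cap T\ne\emptyset)\le e^{\lambda^2/(2H)}\,\mathbb Ee^{-\lambda|g'|}\prod_i(1+v_i)^{1/2}.\tag{4.2}$$

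Put $\kappa=c-1$, $r_0=\sqrt\kappa$, $r=\sqrt{\kappa/(1+H)}$, and choose $\lambda=Hr$. With $\phi_\lambda(s)=\kappa\ln s-s^2/2-\lambda s$ we have

$$\mathbb Ee^{-\lambda|g'|}=\int_0^\infty e^{\phi_\lambda}\Big/\int_0^\infty e^{\phi_0},\qquad\phi_\lambda'(r)=\phi_0'(r_0)=0.$$

The function $\chi(a)=\ln(1+a)-a$ is concave with maximum at $0$, and $r\le r_0$. So, for $t>-r$,

$$\phi_\lambda(r+t)-\phi_\lambda(r)=\kappa\chi(t/r)-\frac{t^2}2\le\kappa\chi(t/r_0)-\frac{t^2}2=\phi_0(r_0+t)-\phi_0(r_0).$$

Exponentiating and integrating in $t$ yields

$$\mathbb Ee^{-\lambda|g'|}\le e^{\phi_\lambda(r)-\phi_0(r_0)}=(1+H)^{-\kappa/2}e^{-Hr^2/2}.$$

Since $Hr^2=\lambda^2/H$, the result follows from (4.2). □

### 4.3. The number of blocks

**Theorem 4.1.** *For $1\le k<n$ and $1\le d\le n$, we have $N_d(m)\ge d^{-1}e^{R_{n-d-1}(m)}$.*

*Proof.* We may assume $n-d\ge2$, since otherwise the exponent is zero. Consider a $(d,N)$-formulation and the subspaces $U_\beta$ of Proposition 4.1, enlarged to dimension $d-1$. Their codimension in $\mathbb R^{n-1}$ is $n-d$.

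Let $\delta=(m_1,\dots,m_{n-1})$, fix $v>0$, and put $H=H_\delta(v)$. The matrix $Z=\mathrm{diag}(1/v_i)-I/H$ satisfies $Z\bullet\mathrm{diag}(\delta)=0$. For every orthogonal matrix $O$, the subspaces $OU_\beta$ also cover $\delta$. Thus $\mathrm{diag}(\delta)$ is a nonempty sum of nonzero matrices $uu^T$, with each $u$ in some $OU_\beta$. One of these vectors satisfies $u^TZu\le0$. So some $OU_\beta$ meets the set $T$ of Lemma 4.1.

Choosing $O$ at random, we obtain

$$1\le dN\,(1+H)^{-(n-d-1)/2}\prod_i(1+v_i)^{1/2}.$$

It remains to optimize over $v$. □

## 5. A matching construction

We need a converse to Lemma 4.1 that loses only a polynomial factor and a bounded shift of the codimension, whatever the conditioning of the quadratic form. The cone $\{u:u^TZu\le0\}$ is in general far from convex. We bound the probability of meeting it by a curvature integral, and we estimate that integral by means of real-rooted polynomials.

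### 5.1. A coefficient inequality

The following lemma extends Gurvits' univariate capacity inequality [10] to polynomials that may have positive roots. Its proof uses a root-shifting estimate of Marcus, Spielman and Srivastava [12], whose argument we include.

**Lemma 5.1.** *Let $f$ be a monic real-rooted polynomial of degree greater than $j\ge1$. Let $s_0>0$ exceed all its roots, and suppose that $s_0f'(s_0)/f(s_0)\le j$. Then*

$$\frac{f^{(j)}(0)}{j!}\ge\frac{1}{e\sqrt j}\,\inf_{s\ge s_0}\frac{f(s)}{s^j}.$$

*Proof.* Let $q$ be a nonconstant real-rooted polynomial with positive leading coefficient, and let $\phi>0$. On the half-line to the right of the roots, $q'/q$ decreases from $\infty$ to $0$. Let $\sigma_\phi(q)$ be the point where it equals $\phi$. This point maximizes $q(s)e^{-\phi s}$ on the half-line, and we denote the maximum by $L_\phi(q)$. We claim that, if $\deg q\ge2$,

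$$L_\phi(q')\ge\phi L_\phi(q),\qquad\sigma_\phi(q')\le\sigma_\phi(q)-1/\phi.\tag{5.1}$$

The first inequality follows by evaluating at $\sigma=\sigma_\phi(q)$. For the second, note that $\psi=q/q'$ is concave on the half-line, being a multiple of the harmonic mean of the distances to the roots. The point $s=\sigma-\psi(\sigma)=\sigma-1/\phi$ still lies in the half-line. So $\psi(\sigma)\le\psi(s)+\psi'(s)\psi(\sigma)$. As $\psi'=1-\psi q''/q'$, this says that $q''(s)/q'(s)\le\phi$, and (5.1) is proved.

Let $\phi_0=j/s_0$. By assumption $\sigma_{\phi_0}(f)\le s_0$, so (5.1) gives $\sigma_{\phi_0}(f^{(j)})\le0$. Hence $\sigma_\phi(f^{(j)})=0$ for some $\phi\le\phi_0$, and

$$f^{(j)}(0)=L_\phi(f^{(j)})\ge\phi^jL_\phi(f)\ge\phi^jf(j/\phi)e^{-j}.$$

Finally, $j/\phi\ge s_0$ and $j!\le e\sqrt j\,(j/e)^j$. □

### 5.2. A curvature integral

In this subsection and the next, $1\le c\le p-3$ and $j=c+1$. For $Z\in\mathcal S^p$ we put

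$$\Pi(Z)=\mathbb P(Z|_U\text{ is not positive definite}),$$

where $U$ is a random subspace of codimension $c$. We may assume that $Z=\mathrm{diag}(z_1,\dots,z_p)$. Let $f(s)=\prod_i(z_i+s)$, and let $E_i$ be the coefficient of $s^j$ in $f_i(s)=f(s)/(z_i+s)$.

For the boundary of a convex cone, the curvature integral in the next lemma is a conic intrinsic volume, see [2]. We do not assume convexity.

**Lemma 5.2.** *Let $Z$ be invertible and indefinite, and let $\Sigma=\{u:|u|=1,\ u^TZu=0\}$. Then*

$$\Pi(Z)\ge\frac1{\omega_j\omega_{p-j}}\int_\Sigma\frac{\big|\sum_iE_iz_i^2u_i^2\big|}{|Zu|^{p-j+1}}\,du.$$

*Proof.* The set $\Sigma$ is a smooth hypersurface of the sphere, with unit normal $\nu=Zu/|Zu|$. The derivative of $\nu$ is $A_u=Z_u/|Zu|$, where $Z_u=Z|_{\{u,\nu\}^\perp}$. Since $Z|_{\nu^\perp}=0\oplus Z_u$,

$$s\det(Z_u+sI)=\nu^T\mathrm{adj}(Z+sI)\,\nu=\sum_i\nu_i^2f_i(s).$$

So the integrand in the statement is $|e_{p-2-c}(A_u)|$, where $e_l$ is the $l$-th elementary symmetric function of the eigenvalues.

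Let $G\in\mathbb R^{(c+2)\times p}$ be Gaussian, and let $P_0$ be the projection of $\mathbb R^{c+2}$ on its first $c$ coordinates. We take $U=\ker P_0G$. For $u\in\Sigma$ and $y=(y_0,y_1)\in\mathbb R^c\times(\mathbb R^2\setminus\{0\})$, define

$$F(u,y)=(P_0Gu,\ G^Ty-\nu(u))\in\mathbb R^{c+p}.$$

If $F$ has a zero, then $Z|_U$ is not positive definite.

Almost surely $F$ has at most four zeros. Indeed, at a zero $u$ is proportional to $Z^{-1}G^Ty$. So $T=GZ^{-1}G^T$ satisfies $P_0Ty=0$ and $y^TTy=0$. Almost surely $T$ and its leading block of order $c$ are invertible. The Schur complement is then a nondegenerate binary form, and $y$ is confined to at most two lines. This leaves at most four values of $u$, and $u$ determines $y$. Therefore

$$\Pi(Z)\ge\tfrac14\,\mathbb E\,\#F^{-1}(0).\tag{5.2}$$

We now apply Lemma 1.2. Fix $(u,y)$. In an orthonormal basis beginning with $u,\nu$, write $G=(a\ \ b\ \ W)$, where $a$ and $b$ are columns. The equation $F=0$ becomes

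$$P_0a=0,\qquad a^Ty=0,\qquad b^Ty=1,\qquad W^Ty=0,$$

and the density of $F(u,y)$ at zero is

$$(2\pi)^{-(p+c)/2}\,|y_1|^{-1}\,|y|^{-(p-1)}\,e^{-1/(2|y|^2)}.\tag{5.3}$$

Let $a^*$ be a unit vector in $\ker P_0\cap y^\perp$, and let $\mathcal E=\{y,a^*\}^\perp$. Conditionally on $F=0$, we have $a=\alpha a^*$ with $\alpha$ standard normal. The projection $W_{\mathcal E}$ of $W$ on $\mathcal E$ is a Gaussian $c\times(p-2)$ matrix, independent of $\alpha$. The derivative of $F$ is

$$(\dot u,\dot y)\mapsto(P_0W\dot u,\ a^T\dot y,\ b^T\dot y,\ W^T\dot y-A_u\dot u).$$

In its matrix, the column of $\dot y=y/|y|$ has the single nonzero entry $1/|y|$. The row of $a^T\dot y$ has the single nonzero entry $\alpha$. Moreover $P_0W=(P_0|_{\mathcal E})W_{\mathcal E}$. The spaces $\mathcal E$ and $\mathbb R^c\times\{0\}$ are hyperplanes of $(a^*)^\perp$ with normals $y$ and $(0,y_1)$, so $|\det P_0|_{\mathcal E}|=|y_1|/|y|$. Thus

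$$|\det DF|=|\alpha|\,\frac{|y_1|}{|y|^2}\,|\Delta|,\qquad\Delta=\det\begin{pmatrix}A_u&W_{\mathcal E}^T\\W_{\mathcal E}&0\end{pmatrix}.\tag{5.4}$$

Taking a Schur complement and using the Cauchy–Binet formula, we find

$$\mathbb E|\Delta|\ge|\mathbb E\Delta|=c!\,|e_{p-2-c}(A_u)|.$$

Also $\mathbb E|\alpha|=\sqrt{2/\pi}$, and

$$\int_{\mathbb R^{c+2}}|y|^{-p-1}e^{-1/(2|y|^2)}dy=\frac{\omega_{c+2}(2\pi)^{(p-c-1)/2}}{\omega_{p-c-1}},\qquad c!\,\omega_{c+1}\omega_{c+2}=2(2\pi)^{c+1}.$$

Combining these facts with (5.3) and (5.4) gives

$$\mathbb E\,\#F^{-1}(0)\ge\frac4{\omega_{c+1}\omega_{p-c-1}}\int_\Sigma|e_{p-2-c}(A_u)|\,du.$$

The result follows from (5.2). □

### 5.3. The converse probability estimate

Suppose that $\zeta=-\min_iz_i>0$. For $s>\zeta$ define

$$\ell_i(s)=\frac{s}{z_i+s},\qquad h(s)=\sum_i\ell_i(s)=\frac{sf'(s)}{f(s)},$$

and put

$$J_\kappa(Z)=\frac12\sup_{\zeta<s\le s'}\int_s^{s'}\frac{\kappa-h(t)}t\,dt=\frac12\sup_{\zeta<s\le s'}\Big\{\kappa\ln\frac{s'}s-\ln\frac{f(s')}{f(s)}\Big\}.$$

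We write $a\gtrsim b$ for $a\ge p^{-C}b$.

**Lemma 5.3.** *If $Z$ is invertible, $\zeta>0$, and $h(s_0)\le j$ for some $s_0>\zeta$, then $\Pi(Z)\gtrsim e^{-J_{c+4}(Z)}$.*

*Proof.* Since $h(s_0)<p$, some $z_i$ is positive, so $Z$ is indefinite. Put $\kappa=j+3/2<p$. As $h(s)\to\infty$ when $s\downarrow\zeta$, there is $s_1\in(\zeta,s_0)$ with $h(s_1)=\kappa$. Let $s_2$ minimize $f(s)s^{-\kappa}$ on $[s_0,\infty)$. Then $s_2>s_0$ and $h(s_2)=\kappa$. Multiplying $Z$ by a positive number, we may assume that $s_1s_2=1$.

Consider the positive definite diagonal matrix $M=(Z+s_1I)(Z+s_2I)$. We have

$$\mathrm{Tr}(M^{-1}Z)=\frac{h(s_2)-h(s_1)}{s_2-s_1}=0,\qquad u^TMu=1+|Zu|^2\quad(u\in\Sigma).\tag{5.5}$$

First we estimate $E_i$. For $s\ge s_1$ we have $\ell_i(s)\ge\ell_i(s_1)/\kappa$. Indeed, $\ell_i$ is increasing if $z_i>0$, and $\ell_i(s)\ge1\ge\ell_i(s_1)/\kappa$ if $z_i<0$. Also $1/M_{ii}=\ell_i(s_1)\ell_i(s_2)\le\kappa\,\ell_i(s_1)$.

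Lemma 5.1 applies to $f_i$, because $s_0f_i'(s_0)/f_i(s_0)\le h(s_0)\le j$. Since $f_i(s)s^{-j}=\ell_i(s)\,s^{1/2}f(s)s^{-\kappa}$, it gives

$$E_i\gtrsim\frac{\gamma}{M_{ii}},\qquad\gamma=f(s_2)\,s_2^{-\kappa-1/2}.\tag{5.6}$$

Let $\mu=(j/p)^{j/2}(1-j/p)^{(p-j)/2}$. By (5.5) and the arithmetic-geometric mean inequality, $|Zu|^{p-j}\le\mu\,(u^TMu)^{p/2}$ on $\Sigma$. Stirling's formula gives $\omega_p\gtrsim\mu\,\omega_j\omega_{p-j}$. So Lemma 5.2, (5.6) and polar coordinates yield

$$\Pi(Z)\gtrsim\frac\gamma{\omega_p}\int_\Sigma\frac{u^TZM^{-1}Zu}{|Zu|}\,(u^TMu)^{-p/2}du=\frac\gamma{(2\pi)^{p/2}}\int_{\{u^TZu=0\}}\frac{u^TZM^{-1}Zu}{|Zu|}\,e^{-u^TMu/2}du.$$

The last integral is the outward flux of the field $e^{-u^TMu/2}M^{-1}Zu$ through the boundary of $\{u\in\mathbb R^p:u^TZu<0\}$. By (5.5), the divergence of this field is $-(u^TZu)e^{-u^TMu/2}$. We apply the divergence theorem, in which the origin and infinity contribute nothing, and substitute $u=M^{-1/2}\xi$. The numbers $b_i=z_i/M_{ii}$ sum to zero, so we obtain

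$$\Pi(Z)\gtrsim\frac\gamma{2\sqrt{\det M}}\ \mathbb E\Big|\sum_ib_i(\xi_i^2-1)\Big|\gtrsim\frac{\gamma\,\max_i|b_i|}{\sqrt{f(s_1)f(s_2)}}.$$

Here $\xi$ is Gaussian, and the last step is Jensen's inequality, applied conditionally on one coordinate.

The numbers $\ell_i(s_2)$ sum to the half-integer $\kappa$. So one of them, say $\ell$, is at distance at least $1/(2p)$ from the integers. For that index,

$$|b_i|\ge\frac{|z_i|}{(z_i+s_2)^2}=\frac{\ell\,|1-\ell|}{s_2}\ge\frac1{4ps_2}.$$

As $\kappa+3/2=c+4$ and $s_1s_2=1$, we conclude that

$$\Pi(Z)\gtrsim\Big(\frac{f(s_2)}{f(s_1)}\Big)^{1/2}\Big(\frac{s_1}{s_2}\Big)^{(c+4)/2}\ge e^{-J_{c+4}(Z)}.\qquad\square$$

Next we remove the assumption on $h$.

**Proposition 5.1.** *Let $1\le c\le p-3$. If $Z$ is invertible and has a negative eigenvalue, then $\Pi(Z)\ge p^{-C}e^{-J_{c+5}(Z)}$.*

*Proof.* If $Z$ has more than $c$ negative eigenvalues, then $\Pi(Z)=1$. So suppose that it has at most $c$. Let $\psi=f/f'$ and

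$$x_0=\inf_{s>\zeta}\,(s-j\psi(s)).$$

The root $\zeta$ of $f$ has multiplicity $r<j$, and $\psi(s)\sim(s-\zeta)/r$ as $s\downarrow\zeta$. Hence $x_0<\zeta$. If $x_0<0$, then Lemma 5.3 applies to $Z$ and we are done.

Suppose that $x_0\ge0$. Choose $x\in(x_0,\zeta)$ such that $Z'=Z+xI$ is invertible and $j(\zeta-x)/(\zeta-x_0)\ge c+1/2$. The function $h$ of $Z'$ is

$$\tilde h(t)=\frac{t}{\psi(t+x)},\qquad t>\zeta':=\zeta-x.$$

As $x>x_0$, we have $\tilde h(t)\le j$ for some $t$. Lemma 5.3 gives

$$\Pi(Z)\ge\Pi(Z')\gtrsim e^{-J_{c+4}(Z')}.\tag{5.7}$$

On the other hand, $\psi(s)\le(s-x_0)/j$ for all $s>\zeta$, so $\tilde h\ge c+1/2$ everywhere. Evaluate this at $t=(4c+1)\zeta'$. Each negative $z_i$ contributes at most $1+1/(4c)$ to $\tilde h(t)$, and each positive $z_i$ contributes at most $t/x$. Thus $pt/x\ge1/4$, and so $x\le16p^2\zeta'$.

Split the integral defining $2J_{c+4}(Z')$ at $t=(c+4)x$. To the left of this point the integrand is at most $4/t$ and $t>\zeta'$, so the contribution is at most $C\ln p$. To the right,

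$$\frac{c+4-\tilde h(t)}t\le\frac{c+5-h(t+x)}{t+x},$$

so the contribution is at most $2J_{c+5}(Z)$. Hence $J_{c+4}(Z')\le J_{c+5}(Z)+C\ln p$, and (5.7) completes the proof. □

### 5.4. The formulation

**Proposition 5.2.** *Let $\delta\ge0$ be a nonzero vector in $\mathbb R^n$ and let $d\le n$. If $R=R_{n-d+6}(\delta)$ is finite, then $\delta$ is covered by at most $n^C(1+R)e^R$ subspaces of dimension $d-1$.*

*Proof.* Finiteness of $R$ implies $d\ge6$, by Lemma 2.1, part iii. So Proposition 5.1 applies with $p=n$ and $c=n-d+1$.

Suppose that $Z\bullet D<0$ for some $D\in\mathcal O(\delta)$. Take $\eta>0$ such that $Z'=Z+\eta I$ is invertible and $Z'\bullet D<0$. By the facts on majorization in Section 1.1, the eigenvalues $z_i$ of $Z'$ can be ordered so that $\sum\delta_iz_i<0$.

Given $-\min z_i<s<s'$, put $v_i=(s'-s)/(z_i+s)$. Then

$$\prod_i(1+v_i)=\frac{\det(Z'+s'I)}{\det(Z'+sI)},\qquad1+H_\delta(v)\ge\frac{s'}s.$$

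Therefore $J_{c+5}(Z')\le R$. If $Z'|_U$ is not positive definite, then $Z|_U\not\succeq0$. So the set

$$\mathcal R_Z=\{U:\ \dim U=d-1,\ Z|_U\not\succeq0\}$$

has probability at least $\epsilon=n^{-C}e^{-R}$.

Whether a given $U$ belongs to $\mathcal R_Z$ is decided by the signs of the coefficients of the characteristic polynomial of $Z|_U$. These are at most $n$ polynomials of degree at most $n$ in the $n^2$ entries of $Z$. By Lemma 1.3(i), the sets $\mathcal R_Z$, $Z\in\mathcal S^n$, cut out at most $(50L)^{n^2}$ subsets of any $L\ge n$ subspaces. So their VC dimension is $O(n^2\ln n)$.

By Lemma 1.3(ii), there are at most $n^C(1+R)e^R$ subspaces $U_\beta$ such that every $\mathcal R_Z$ of probability at least $\epsilon$ contains one of them. Consequently, if $Z|_{U_\beta}\succeq0$ for all $\beta$, then $Z\bullet D\ge0$ for all $D\in\mathcal O(\delta)$. The cone $\sum_\beta\mathcal S_+(U_\beta)$ is closed, because the trace of a sum bounds its terms. By separation, it contains $\mathcal O(\delta)$. □

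The construction below comes from writing the slack of the $j$-th eigenvalue inequality as $\mathrm{Tr}[\,|X-m_jI|(P-Q)^2]$, where $P$ and $Q$ are projections. Squares of differences play a similar role in Scheiderer's second-order cone representations of smooth convex bodies [17].

**Theorem 5.1.** *Let $1\le k<n$ and $1\le d\le n$. Put $\delta^{(j)}=(|m_i-m_j|)_{i=1}^n$ and $R=\max_{j<n}R_{n-d+6}(\delta^{(j)})$. Then*

$$N_d(m)\le n^C(1+R)e^R.$$

*If $k\le n/2$, the same bound holds with $R=R_{n-d+6}(m)$.*

*Proof.* We may assume that $R$ is finite. Fix $j\in\{1,\dots,n-1\}$. Let $V_\beta\in\mathbb R^{n\times(d-1)}$ be orthonormal bases of the subspaces given by Proposition 5.2 for $\delta^{(j)}$. Introduce variables $F_\beta\in\mathcal S^{d-1}$, matrices $W_\beta\in\mathbb R^{(d-1)\times n}$ with columns $w_{\beta l}$, and scalars $\tau_{\beta l}$. Impose

$$\begin{gathered}\begin{pmatrix}F_\beta&w_{\beta l}\\w_{\beta l}^T&\tau_{\beta l}\end{pmatrix}\succeq0\quad\text{for all }\beta,l,\qquad\sum_{\beta,l}\tau_{\beta l}=\sum_{i\le j}(m_i-m_j),\\X-m_jI=\sum_\beta\big(V_\beta W_\beta+W_\beta^TV_\beta^T-V_\beta F_\beta V_\beta^T\big).\end{gathered}\tag{5.8}$$

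Suppose that (5.8) holds. Let $Q$ be an orthogonal projection of rank $j$, and let $q_{\beta l}$ be the columns of $V_\beta^TQ$. Using $Q^2=Q$, we get

$$(X-m_jI)\bullet Q=\sum_{\beta,l}\big(2w_{\beta l}^Tq_{\beta l}-q_{\beta l}^TF_\beta q_{\beta l}\big)\le\sum_{\beta,l}\tau_{\beta l}.$$

Hence $\sum_{i\le j}\lambda_i(X)\le\sum_{i\le j}m_i$.

Conversely, let $X\in\mathcal O(m)$, and let $P$ be the orthogonal projection on the span of $j$ leading eigenvectors of $X$. The matrix $D=|X-m_jI|$ belongs to $\mathcal O(\delta^{(j)})$, so $D=\sum_\beta V_\beta F_\beta V_\beta^T$ with $F_\beta\succeq0$. Let $p_{\beta l}$ be the columns of $V_\beta^TP$, and set

$$w_{\beta l}=F_\beta p_{\beta l},\qquad\tau_{\beta l}=p_{\beta l}^TF_\beta p_{\beta l}.$$

The blocks in (5.8) are positive semidefinite. The two equations hold because $\mathrm{Tr}(PDP)=\sum_{i\le j}(m_i-m_j)$ and $DP+PD-D=X-m_jI$.

Now impose $\mathrm{Tr}X=\sum m_i$ together with (5.8) for every $j$, using separate auxiliary variables. The resulting set of matrices $X$ is convex, contains $\mathcal O(m)$, and is contained in $\mathcal K(m)$. So it equals $\mathcal K(m)$. Since $X$ is an affine function of the blocks, this is a formulation. It has at most $n^2\cdot n^C(1+R)e^R$ blocks of order $d$.

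The last assertion follows from Lemma 2.2. □

**Remark 5.1.** The blocks in (5.8) are bounded when $\mathrm{Tr}X$ is fixed. Indeed, the $\tau_{\beta l}$ are bounded and $|w_{\beta l}|^2\le\tau_{\beta l}\mathrm{Tr}F_\beta$, so taking traces in the last equation bounds $\sum_\beta\mathrm{Tr}F_\beta$. After scaling, and after the restriction made at the start of Proposition 4.1, we obtain a strictly feasible problem over matrix cubes. It belongs to the class of [14], and on it $B$ involves only logarithms of matrices of order at most $d$.

### 5.5. The threshold

Theorems 4.1 and 5.1 prove (1.2). We draw two consequences.

**Corollary 5.1.** *Let $k\le n/2$ and $\rho=\rho(m)$.*

i. *If $d\ge n-\rho+6$, then $N_d(m)\le n^C$.*

ii. *Every $(d,N)$-formulation satisfies $d\ge n-1-\big(\sqrt\rho+\sqrt{2\ln(nN)}\big)^2$.*

*Hence, for each fixed $a\ge C$, the least order attainable with at most $n^a$ blocks is $n-\rho+O_a(\sqrt{\rho\ln n}+\ln n)$.*

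*Proof.* For $d\ge n$, part i follows from (1.1) and part ii is trivial. For $d<n$, combine (1.2) with Lemma 2.1, parts i and ii. □

**Corollary 5.2.** *If $k\le n/2$ and $n-k+6\le d\le n$, then*

$$\big|\ln N_d(m)-R_{n-d}(m)\big|\le C\ln(n\,m_1/m_k).$$

*Proof.* By Lemma 2.1, part iv, the two exponents in (1.2) differ from $R_{n-d}(m)$ by at most $C\ln(nm_1/m_k)$. By part iii, both are at most $\frac k2\ln(m_1/m_k)$, which controls the factor $1+R_{n-d+6}(m)$. □

## 6. Concluding remarks

For $k\le n/2$, the order $n$ of the matrix cubes in (1.1) can be lowered by about $(\sum\sqrt{m_i})^2/\sum m_i$ with polynomially many blocks, and (1.2) gives the cost of any further reduction. The lower bound concerns the feasible set, so it holds for every choice of barrier. We have not optimized the constant $C$, and we do not claim that (5.8) is faster to solve than (1.1).

For $k>n/2$, Theorem 4.1 and the first part of Theorem 5.1 remain valid. Their exponents may then differ, and we have not determined the threshold in that range. A deterministic construction of the subspaces in Proposition 5.2 is also open.
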